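# One Nonideal Column Is a Universal Approximator: A Sharp Precision Law for Neurons with Reversal Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal column of a charge-domain in-memory computing (IMC) circuit adds up its inputs, so it cannot compute XOR however many synapses it has. A real column has finite reversal potentials. We ask what this nonideality allows a single column to compute. We prove that one RC-Spike neuron, driven by a clock and by repeated presentations of its input, approximates every continuous function up to an output gain. We then determine the price of this universality. For $d$ inputs with $n$ levels each, the ratio of reversal potential to output margin needed to realize every function is

$$\exp\Big[(1+o(1))\,\frac{d^2}{2}\Big(\ln n-1+\frac1n\Big)\Big]$$

as $d\to\infty$, uniformly in $n$. The lower bound holds for almost all binary-valued functions, with no restriction on the weights, the spike times or the number of synapses. For Boolean inputs, $\big(\frac12-\frac1{4\ln2}+o(1)\big)d^2\approx0.139\,d^2$ bits of readout precision are thus necessary and sufficient.

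## 1 Introduction

Charge-domain IMC evaluates a weighted sum by collecting synaptic currents on a capacitor. In a real circuit, each current also depends on the capacitor voltage. Designers usually regard this dependence as an error and spend area or power to suppress it.

Sakemi et al. [1] took the opposite approach. They described the dependence by reversal potentials, using the RC-Spike neuron [2], and trained the resulting physical model directly. Their convolutional networks were most accurate at finite reversal potentials, which suggests that the nonideality is a computational resource. Later work extended the training method to other neuron models [3]. To our knowledge, the size of the resource has not been determined, even for one neuron.

There are reasons to expect it to be small. The neuron has one state variable, and its equation is linear in that variable. In a rate-based approximation, a single compartment with conductance-based synapses combines its inputs affinely [4]. Nonlinear computation within one neuron has therefore been sought in additional compartments [4] or active dendrites [5].

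In this study, we show that spike timing lets a single passive compartment reproduce an entire hidden layer. One nonideal column is consequently a universal approximator, and what limits it is the precision of its readout. Our main result determines that precision, including the leading constant.

## 2 Results

During its accumulation phase, an RC-Spike neuron with weights $w_j$ and input spike times $t_j\in[0,1]$ obeys

$$\frac{dv}{dt}=\sum_{j=1}^N w_j(1-\beta_jv)\,\theta(t-t_j),\qquad v(0)=0. \tag{1}$$

Here $\theta$ is the Heaviside function. We have $\beta_j=1/E^+_{\rm rev}$ if $w_j\ge0$ and $\beta_j=1/E^-_{\rm rev}$ otherwise, where $E^-_{\rm rev}<0<E^+_{\rm rev}$.

We call this neuron a *column* on the inputs $x=(x_1,\dots,x_d)$ if each $t_j$ is a function of at most one $x_i$. An input may thus reach the neuron through several synapses with different timings, as in [6], and bias spikes are allowed. Different inputs meet only on the capacitor. We write $v(x)$ for the potential at $t=1$.

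The ideal column, with all $\beta_j=0$, gives $v(x)=\sum_jw_j(1-t_j)$. This is a sum of functions of single inputs.

### 2.1 A single neuron holds a hidden layer

Consider two synapses with weights $+w$ and $-w$ that receive the same spike. In an ideal column they cancel. In a nonideal column they leave a leak, which shrinks whatever charge is already stored.

Now alternate such leaks with charge packets deposited by bias spikes. Each packet is attenuated by all the leaks that follow it. Numbering the packets from last to first, we obtain exactly

$$v(x)=\sum_{p=1}^K c_p\exp\Big(-\sum_{p'\le p}\sum_{i=1}^d\delta_{p'i}(x_i)\Big), \tag{2}$$

where the $\delta_{pi}\ge0$ describe the leaks and the $c_p$ are arbitrary sufficiently small numbers (Lemma 1). This is a network with $K$ exponential hidden units, realized with $2K(d+1)$ synapses on one capacitor.

The linear input encoding of [1], repeated periodically, already suffices for universal approximation (Theorem 1).

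### 2.2 Universality costs a quadratic number of bits

The hidden units in Eq. (2) are not independent. Passing from one unit to a very different one requires a strong leak, which erases the stored signal. The useful units must therefore lie along a short curve in parameter space. They are then nearly linearly dependent, and a general function can be formed only with a small amplitude.

Let each input take $n$ values, and let $|E^\pm_{\rm rev}|=E$. Let $\gamma$ be the best margin with which a column can realize a given binary labeling of the $n^d$ inputs. Theorem 2 shows that

$$\ln\frac E\gamma=(1+o(1))\,\Psi,\qquad \Psi:=\frac{d^2}{2}\Big(\ln n-1+\frac1n\Big), \tag{3}$$

both for the hardest labeling and for almost all labelings. The upper bound uses $n^{(1+o(1))d}$ synapses. The lower bound allows any number.

Equation (3) can also be read at a fixed output swing. Once $E$ is large enough but finite, the output spike time $\mathrm{clip}(1-v)$ realizes every $[0,1]$-valued function of these inputs exactly, without an amplifier. At $E=\infty$, the potential is additive. The ideal limit is singular because the weights may grow with $E$.

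### 2.3 Low-order interactions are inexpensive

A sum of $m$ products of $k$ single-input functions needs only $O(k\log(2mk))$ bits (Proposition 1). For fixed $k$, the required ratio $E/\gamma$ is polynomial in $m$.

The effect is already visible at the values $E^+_{\rm rev}=2.80$ and $E^-_{\rm rev}=-1.53$ extracted from the sky130 circuit in [1]. Take two input bits. An active bit triggers synapses with weights $5,-2,-5$ at times $0,0,0.9$, and an inactive bit triggers them at time $1$. With $k$ active bits, Eq. (1) gives

$$v\approx-0.314+\big[0.970\,(1-e^{-2.784k})+0.314\big]e^{-0.636k}.$$

For $k=0,1,2$, the outputs are $0$, $0.33$ and $0.04$. One column therefore computes XOR with a gap of $0.29$, compared with the noise level of $0.01$ assumed in [1]. The potential stays in $[0,1]$ throughout.

## 3 Conclusion

In this study, we showed that finite reversal potentials turn one IMC column into a universal approximator, and we determined the precision that universality requires.

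The multiplicative effect of shunting conductances is classical [7], and other single units are known to be universal. A soft winner-take-all gate is universal when it receives many separate weighted sums [8]. A nonlinear node with modulated feedback delays can emulate a deep network [9]. Repeated presentation of the data makes one qubit a universal classifier [10], and single neurons over finite fields or the complex numbers can be universal [11]. Bilinear systems are universal when their state dimension may grow [12]. We borrow the idea of exchanging width for time from [9, 10]. Equation (1), however, has one real state, no activation function and no delayed feedback.

The closest analogue of Eq. (3) that we know is Håstad's theorem that some threshold functions require weights with about $\frac12d\log_2d$ bits [13]. Our lower bound differs in that the number of parameters is unlimited.

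Several tools in the proofs come from other fields. Obtaining polynomials as limits of exponentials is standard [14]. The upper bound constructs a short curve whose points control all coefficients of a polynomial. Norming curves appear in [15], while the issue here is the best norming constant for a given length. The lower bound is a multiscale version of the determinant methods of Bombieri and Pila [16] and Laurent [17].

Our results concern representation in the model (1). They do not show that gradient descent finds these weights, and we have not run circuit simulations. The construction attaining the sharp constant uses an extremely wide range of pulse widths and weights. Evenly spaced pulses retain the order $d^2\ln n$ with a larger constant (Remark 1).

## 4 Methods

### 4.1 Neuron model

Let $E_{\min}$ and $E_{\max}$ be the smaller and larger of $|E^\pm_{\rm rev}|$, both finite. Define the pulse widths $y_j=1-t_j$ and the conductances $a_j=\beta_jw_j\ge0$. Solving Eq. (1) and substituting $s=1-t$ gives

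$$v=\int_0^1e^{-A(s)}g(s)\,ds,\qquad A(s)=\sum_ja_j\min(s,y_j),\qquad g(s)=\sum_{j:\,y_j>s}w_j. \tag{4}$$

Since $|g|\le E_{\max}A'$ almost everywhere, we have $|v|<E_{\max}$.

### 4.2 Periodic presentation of real inputs

Let $x\in[0,1]^d$ and $\tau=1/(2K)$. In the *$K$-fold periodic column*, input $i$ emits spikes at the times $\tau(2k-x_i)$ for $k=1,\dots,K$. Each of these spikes drives two synapses. Clock spikes at $0,\tau,\dots,(2K-1)\tau$ drive one synapse each, so $N=2K(d+1)$.

**Theorem 1.** *Let $P$ be a polynomial of degree at most $q$, let $\varepsilon>0$, and let $K=\binom{d+q}{d}$. There is $\gamma_0>0$ such that, whenever $0<\gamma\le\gamma_0E_{\min}$, some weights in the $K$-fold periodic column give*

$$\sup_{x\in[0,1]^d}|v(x)/\gamma-P(x)|\le\varepsilon.$$

By the Weierstrass theorem, every continuous function is therefore approximated up to an output gain, for any finite reversal potentials.

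### 4.3 Precision for inputs with $n$ levels

Let $X$ be a set of $n\ge2$ levels, let $d\ge2$, and put $D=n^d$. A column *separates* a labeling $\chi:X^d\to\{\pm1\}$ *with margin* $\gamma>0$ if there is a threshold $\vartheta$ such that $\chi(x)(v(x)-\vartheta)\ge\gamma$ for all $x$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold.*

*(a) Suppose that $\ln(E_{\min}/\gamma)\ge\Psi+Cd^{3/2}\ln(nd)$. Then every $f:X^d\to[-\gamma,\gamma]$ is exactly the output $v$ of a column with at most $D(nd)^{C\sqrt d}$ synapses. Only the weights of the bias spikes depend on $f$.*

*(b) Suppose that $\ln(E_{\max}/\gamma)\le\Psi-Cd\ln(nd)$. Then at most $2^{D/4}$ of the $2^D$ labelings can be separated with margin $\gamma$ by some column.*

Since $\Psi\ge\frac18d^2\ln n$, both error terms are $o(\Psi)$ as $d\to\infty$, uniformly in $n$. This gives Eq. (3).

### 4.4 Published results used

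**Inclusion matrices** [18]. Let $0\le k'<k\le m$. The 0/1 matrix recording inclusion between the $k'$-subsets and the $k$-subsets of an $m$-set has rank $\min\{\binom m{k'},\binom mk\}$. Its squared nonzero singular values are the integers $\binom{k-i}{k'-i}\binom{m-k'-i}{k-k'}$ with $0\le i\le\min(k',m-k)$. In particular, they are at least $1$.

**Matrix Chernoff bound** [19]. Consider independent positive semidefinite $r\times r$ matrices of norm at most $1$ whose sum has expectation $\mu\,\mathrm{Id}$. The least eigenvalue of the sum is at most $\mu/2$ with probability at most $re^{-\mu/8}$.

**Sign patterns** [20]. For $1\le r\le D$, a subspace of $\mathbb R^D$ of dimension at most $r$ meets at most $(eD/r)^r$ open orthants.

## Appendix A: Proofs

Below, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

### A.1 Folding a hidden layer into one neuron

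In this subsection, $X$ is any set.

**Definition 1** (Schedule). A *schedule of ratio $\rho$* consists of intervals $[\sigma_p,\sigma_p+2\tau_p]\subset[0,1]$, $p=1,\dots,K$, such that $\tau_p>0$, $\sigma_p+2\tau_p\le\rho\tau_p$, and $\sigma_p+2\tau_p\le\sigma_{p+1}$ for $p<K$. We use two schedules:

- The *periodic* schedule has $\sigma_p=(p-1)/K$, $\tau_p=1/(2K)$ and $\rho=2K$.
- The *geometric* schedule has $\sigma_p=\tau_p=3^{p-1-K}$ and $\rho=3$.

**Lemma 1.** *Fix a schedule and functions $\delta_{pi}:X\to[0,\ell_{pi}]$, and put $\ell=\sum_{p,i}\ell_{pi}$. If*

$$\sum_p|c_p|\le\frac{E_{\min}}{2\rho}\,e^{-\rho\ell-1},$$

*then a column with at most $2K(d+1)$ synapses satisfies Eq. (2). Only its bias weights depend on the $c_p$.*

**Proof:** Put $\kappa=1/E^+_{\rm rev}+1/|E^-_{\rm rev}|\le2/E_{\min}$. For each $(p,i)$ with $\ell_{pi}>0$, take two synapses with weights $\pm\ell_{pi}/(\kappa\tau_p)$ and the common width

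$$y=\sigma_p+\tau_p\,\delta_{pi}(x_i)/\ell_{pi}.$$

They cancel in $g$. Their contribution to $A(s)$ is $s\ell_{pi}/\tau_p$ for $s\le\sigma_p$, and it is $\sigma_p\ell_{pi}/\tau_p+\delta_{pi}(x_i)$ for $s\ge\sigma_p+\tau_p$.

For each $p$, add a bias synapse of weight $u_p/\tau_p$ and width $\sigma_p+2\tau_p$, and another of weight $-u_p/\tau_p$ and width $\sigma_p+\tau_p$. Then $g=u_p/\tau_p$ on $I_p=[\sigma_p+\tau_p,\sigma_p+2\tau_p)$, and $g=0$ outside these intervals. On $I_p$,

$$A(s)=A_0(s;u)+\sum_{p'\le p}\sum_i\delta_{p'i}(x_i),\qquad 0\le A_0\le\rho\ell+\rho\kappa\|u\|_1,$$

where $A_0$ is independent of $x$ and continuous in $u$. Let $\mu_p(u)$ be the mean of $e^{-A_0}$ over $I_p$. By Eq. (4), the output has the form (2) with coefficients $u_p\mu_p(u)$.

On the ball $\|u\|_1\le1/(\rho\kappa)$, we have $\mu_p\ge e^{-\rho\ell-1}$. The continuous map $u\mapsto(c_p/\mu_p(u))_p$ therefore sends this ball into itself. Brouwer's theorem gives a fixed point, at which $u_p\mu_p(u)=c_p$. $\square$

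**Proof of Theorem 1:** Choose $\xi_1,\dots,\xi_K\in\mathbb R^d$ such that $0=\xi_0<\xi_1<\dots<\xi_K$ in every coordinate and the square matrix $(\xi_p^\alpha)_{p\ge1,\,|\alpha|\le q}$ is invertible. This is possible because the inequalities define a nonempty open set and the determinant is a nonzero polynomial.

For each multi-index $\alpha$ with $|\alpha|\le q$, choose numbers $c_{\alpha p}$ such that, for $|\alpha'|\le q$, the sum $\sum_pc_{\alpha p}\xi_p^{\alpha'}$ equals $\alpha!$ if $\alpha'=\alpha$ and zero otherwise. Taylor expansion gives

$$(-\eta)^{-|\alpha|}\sum_pc_{\alpha p}e^{-\eta\langle\xi_p,x\rangle}\longrightarrow x^\alpha\qquad(\eta\to0)$$

uniformly on $[0,1]^d$. For small $\eta>0$, some combination of these $K$ exponentials is thus within $\varepsilon$ of $P$.

Apply Lemma 1 to $\gamma$ times this combination. Use the periodic schedule, with $\ell_{pi}=\eta(\xi_{pi}-\xi_{p-1,i})$ and $\delta_{pi}(x_i)=\ell_{pi}x_i$. The hypothesis holds when $\gamma/E_{\min}$ is small, and the resulting spike times are those of Section 4.2. $\square$

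**Definition 2** (Short tour). For a tuple $z=(z_1,\dots,z_d)$ of bounded functions on $X$, put

$$|z|=\sum_i\sup|z_i|,\qquad \Phi(z)(x)=\prod_i\big(1+z_i(x_i)\big).$$

A *short tour* is a sequence $z^1,\dots,z^K$ with $\sum_p|z^p-z^{p-1}|\le\frac12$, where $z^0=0$.

**Lemma 2.** *If $z^1,\dots,z^K$ is a short tour and $\sum_p|c_p|\le e^{-10}E_{\min}$, then a column with at most $2K(d+1)$ synapses has $v=\sum_pc_p\Phi(z^p)$. Only its bias weights depend on the $c_p$.*

**Proof:** Put $\epsilon_{pi}=2\sup|z_i^p-z_i^{p-1}|$, so that $\sum\epsilon_{pi}\le1$. Since every $z_i^p$ takes values in $[-\frac12,\frac12]$,

$$\delta_{pi}:=\epsilon_{pi}+\ln(1+z_i^{p-1})-\ln(1+z_i^p)\in[0,2\epsilon_{pi}].$$

The $p$th exponential in Eq. (2) is then $\Phi(z^p)$ times a constant in $[e^{-1},1]$. Apply Lemma 1 with $\rho=3$ and $\ell\le2$, noting that $e\cdot e^{-10}\le e^{-7}/6$. $\square$

**Proposition 1.** *Let $f=\sum_{j=1}^mb_j\prod_{i\in S_j}\phi_{ji}(x_i)$, where $|S_j|=k\ge1$, $|\phi_{ji}|\le1$ and $\sum_j|b_j|\le1$. If $E_{\min}/\gamma\ge e^{10}(22mk)^k$, then some column has $v=\gamma f$.*

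**Proof:** Put $\eta=1/(4mk^2)$. A $k$th finite difference gives

$$\prod_{i\in S_j}\phi_{ji}=\frac1{k!\,\eta^k}\sum_{l=0}^k(-1)^{k-l}\binom kl\prod_{i\in S_j}(1+l\eta\phi_{ji}).$$

For each $j$, visit these $k+1$ points and return to $0$. The total length is at most $2mk^2\eta=\frac12$. The coefficients of $f$ have absolute sum at most $(8mk^2)^k/k!\le(22mk)^k$. Now apply Lemma 2. $\square$

### A.2 Counting interactions of each order

From now on, $|X|=n$. Functions on $X$ and $X^d$ carry the inner product of the uniform probability measure.

**Definition 3** (Coordinates). Let $W$ be the space of mean-zero functions on $X$, with orthonormal basis $e_1,\dots,e_{n-1}$, and put $e_0=1$. A point $z\in W^d$ has coordinates $z_{ia}=\langle z_i,e_a\rangle$, each of modulus at most $|z|$.

For $\alpha\in\{0,\dots,n-1\}^d$, we now write $|\alpha|$ for the number of nonzero entries. Put $z^\alpha=\prod_{\alpha_i\ne0}z_{i\alpha_i}$, let $\partial^\alpha$ be the corresponding derivative, and put $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$. The $e_\alpha$ form an orthonormal basis of $\mathcal F=\mathbb R^{X^d}$, and

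$$\Phi(z)=\sum_\alpha z^\alpha e_\alpha.$$

There are $D_q=\binom dq(n-1)^q$ indices with $|\alpha|=q$. Finally, put

$$\nu=1-\frac1n,\qquad q^*=\lceil\nu d\rceil=d-\lfloor d/n\rfloor,\qquad\psi(q)=\ln\frac{D_{q^*}}{D_q}.$$

**Lemma 3.** *The sequence $D_q$ is nondecreasing up to $q^*$ and decreasing afterwards, so $D_{q^*}\ge D/(d+1)$. Moreover,*

$$\sum_{q<q^*}\psi(q)=\Psi+O(d\ln(nd)).$$

**Proof:** The ratio $D_{q+1}/D_q=(d-q)(n-1)/(q+1)$ is at least $1$ exactly when $q<\nu d$. This proves the first claim.

The entropy estimate for binomial coefficients gives $\psi(q)=dH(q/d)+O(\ln d)$, where

$$H(t)=t\ln(t/\nu)+(1-t)\ln\big(n(1-t)\big).$$

On $[0,\nu]$, the function $H$ decreases from $\ln n$ to $0$. The sum is therefore $d^2\int_0^\nu H+O(d\ln(nd))$, and

$$\int_0^\nu H=-\frac{\nu^2}4+\frac{\ln n}2-\frac14+\frac1{4n^2}=\frac12\Big(\ln n-1+\frac1n\Big).\qquad\square$$

### A.3 Sufficient precision

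We construct a short tour from which every function can be assembled with controlled coefficients. By duality, we must recover a polynomial from its values on the tour. We do so a few derivative orders at a time.

**Definition 4** (Jets). For $h\in\mathcal F$, put $P(z)=\langle h,\Phi(z)\rangle$ on $W^d$. Define

$$P^{(q)}(z)=\big(\partial^\alpha P(z)\big)_{|\alpha|=q}\in\mathbb R^{D_q},\qquad J_q(z)=\max_{j\le q}\|P^{(j)}(z)\|_2.$$

Then $J_0=|P|$ and $\|h\|_2\le\sqrt{d+1}\,J_d(0)$.

**Lemma 4.** *Let $0\le q<q'\le d$, with either $q'\le q^*$ or $q\ge q^*$. There is a set $U\subset W^d$ of at most $(nd)^C\max(1,D_{q'}/D_q)$ points, each with $|u|\le d\sqrt n$, such that*

$$J_{q'}(z)\le(nd)^{Cd}\,r^{-(q'-q)}\max_{u\in U}J_q(z+ru)$$

*for all $h\in\mathcal F$, $z\in W^d$ and $0<r\le1$.*

**Proof:** It suffices to bound $\|P^{(q')}(z)\|_2$ in this way, with a set containing $0$. The union of the sets for the orders $q+1,\dots,q'$ then bounds $J_{q'}$, and Lemma 3 controls its size.

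*Directional derivatives.* Write $\alpha'\supseteq\alpha$ if $\alpha'$ agrees with $\alpha$ wherever $\alpha$ is nonzero. The coefficient of $t^{q'-q}$ in $P^{(q)}(z+tu)$ is $T_uP^{(q')}(z)$. Here $T_u$ is the $D_q\times D_{q'}$ matrix whose $(\alpha,\alpha')$ entry is $u^{\alpha'-\alpha}$ if $\alpha'\supseteq\alpha$ and zero otherwise.

*One direction.* Take $u^0=(e_1,\dots,e_1)$. An entry of $T_{u^0}$ is $1$ if $\alpha'$ arises from $\alpha$ by changing zeros to ones, and it is $0$ otherwise. Group the indices by the positions and values of their entries exceeding $1$. This splits $T_{u^0}$ into blocks.

Put $k=d-q$ and $k'=d-q'$. A block in which $m$ entries lie in $\{0,1\}$ is the inclusion matrix between the zero sets of its rows, of size $k$, and those of its columns, of size $k'$. Hence all nonzero singular values of $T_{u^0}$ are at least $1$. The block has full row rank if $m\le k+k'$, and full column rank if $m\ge k+k'$.

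Suppose first that $q'\le q^*$. Let $B$ be the number of ones in a uniformly random row index, so that $m=k+B$. We have $\mathbb EB=q/(n-1)\le d/n$ and $k'\ge\lfloor d/n\rfloor$. Markov's inequality gives

$$\Pr(B>k')\le\frac{d/n}{\lfloor d/n\rfloor+1}\le\frac d{d+1}.$$

At least $D_q/(d+1)$ rows therefore lie in blocks of full row rank.

Suppose instead that $q\ge q^*$. Let $B$ be the number of ones in a uniformly random column index, so that $m=k'+B$. Now $\mathbb EB=q'/(n-1)\ge d/n\ge k$. Since also $\mathbb EB\le k-1+d\Pr(B\ge k)$, at least $D_{q'}/d$ columns lie in blocks of full column rank.

In both cases,

$$\pi_0:=\frac{\operatorname{rank}T_{u^0}}{D_{q'}}\ge\frac{\min(1,D_q/D_{q'})}{d+1}.$$

*Random directions.* Consider the finite group generated by permutations of the $d$ components of $W^d$, permutations of the coordinates within a component, and sign changes of individual coordinates. Its action on $u$ changes $T_u$ by signed permutations of rows and columns.

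Let $u$ be the image of $u^0$ under a uniformly random group element, and let $\Pi_u$ be the orthogonal projection onto the row space of $T_u$. Averaging over the signs removes the off-diagonal entries of $\Pi_u$. The permutations are transitive on the column indices. Thus $\mathbb E\Pi_u=\pi_0\,\mathrm{Id}$.

Take $M=\lceil9\pi_0^{-1}\ln D\rceil$ independent copies $u^1,\dots,u^M$. By the matrix Chernoff bound, $\sum_j\Pi_{u^j}\succeq\mathrm{Id}$ with probability at least $1-D^{-1/8}>0$. Fix such a choice. For every vector $Y$,

$$\|Y\|_2^2\le\sum_j\|\Pi_{u^j}Y\|_2^2\le\sum_j\|T_{u^j}Y\|_2^2. \tag{5}$$

*Interpolation.* Let $U=\{(l/d)u^j:0\le l\le d,\ 1\le j\le M\}$. Since $\sup|e_a|\le\sqrt n$, its points have $|u|\le d\sqrt n$, and its size is as claimed.

The polynomial $t\mapsto P^{(q)}(z+rtu^j)$ has degree at most $d$. Each Lagrange basis polynomial for the nodes $l/d$ has coefficients of modulus at most $(2d)^d$. Therefore

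$$r^{q'-q}\,\|T_{u^j}P^{(q')}(z)\|_2\le(d+1)(2d)^d\max_{u\in U}J_q(z+ru).$$

Combine this with Eq. (5) and $\sqrt M\le(nd)^{Cd}$. $\square$

**Proof of Theorem 2(a):** Choose orders $d=q_0>q_1>\dots>q_L=0$ as follows. If $q^*<d$, first step directly to $q^*$. From $q^*$, descend in steps of at most $\lceil\sqrt d\rceil$, so that $L\le\sqrt d+2$.

Let $U_l$ be the set given by Lemma 4 for $(q_l,q_{l-1})$, and put

$$K_l=\prod_{j\le l}\#U_j,\qquad r_l=\frac1{4Ld\sqrt n\,K_l}.$$

The bounds on $\#U_j$ telescope, so

$$\ln K_l\le\ln(1/r_l)\le\psi(q_l)+O(\sqrt d\ln(nd)). \tag{6}$$

Form a tree rooted at $0$. Its nodes at depth $l$ are the sequences $(u^1,\dots,u^l)\in U_1\times\dots\times U_l$, placed at $r_1u^1+\dots+r_lu^l$. There are $K_l$ edges at depth $l$, each of length at most $r_ld\sqrt n$, so the total length is at most $\frac14$. In depth-first order, the $K=K_L$ leaves thus form a short tour $z^1,\dots,z^K$.

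Applying Lemma 4 once at each depth gives

$$\|h\|_2\le\Gamma\max_p|\langle h,\Phi(z^p)\rangle|,\qquad\Gamma=(nd)^{CdL}\prod_{l=1}^Lr_l^{-(q_{l-1}-q_l)}. \tag{7}$$

On $[0,q^*]$, the function $\psi$ is nonincreasing, with $\psi(0)\le d\ln n$ and $\psi(q^*)=0$. Hence

$$\sum_l(q_{l-1}-q_l)\psi(q_l)\le\sum_{q<q^*}\psi(q)+\lceil\sqrt d\rceil\,d\ln n.$$

By Eq. (6) and Lemma 3, $\ln\Gamma\le\Psi+O(d^{3/2}\ln(nd))$.

By Eq. (7) and the Hahn–Banach theorem, every $f\in\mathcal F$ can be written as $\sum_pc_p\Phi(z^p)$ with $\sum_p|c_p|\le\Gamma\|f\|_2$. If $|f|\le\gamma$, the hypothesis makes this sum at most $e^{-10}E_{\min}$. Lemma 2 supplies the column, and Eq. (6) bounds its number of synapses. $\square$

**Remark 1.** To use the periodic schedule, divide every $r_l$ by $K$. The proof of Lemma 2 then has $\rho=2K$ and $\rho\ell\le4$, while $\Gamma$ grows by the factor $K^d$. It therefore suffices that $\ln(E_{\min}/\gamma)\ge\Psi+d^2\ln n+Cd^{3/2}\ln(nd)$.

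### A.4 Necessary precision

We first show that $\Phi$ maps every short curve close to one of a few low-dimensional subspaces. We then show that every column is governed by such a curve.

**Lemma 5.** *Suppose that $D\ge100nd$, and let $k$ be the largest power of two not exceeding $D/(100nd)$. There is a family of at most $5^{ndk}$ subspaces of $\mathcal F$, each of dimension less than $k$, with the following property. For every curve in $W^d$ that starts at $0$ and has $|\cdot|$-length at most $\Lambda=n^2d^2$, some member $V$ satisfies*

$$\operatorname{dist}_2(\Phi(z),V)\le\varepsilon:=e^{-\Psi}(nd)^{Cd}$$

*at every point $z$ of the curve.*

**Proof:** *Tubes.* Parametrize the curve by $[0,1]$ with speed at most $\Lambda$. For $0\le j<k$, round the coordinates of $z(j/k)$ to the nearest multiples of $\Lambda/k$, obtaining $\zeta_j$. Then $\zeta_0=0$, and consecutive $\zeta_j$ differ by at most $2\Lambda/k$ in each coordinate. There are at most $5^{ndk}$ such sequences.

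The curve lies in the tube $\mathcal T$ of points within $2\Lambda/k$ of some $\zeta_j$ in every coordinate. We prove that any $k$ points of $\mathcal T$ satisfy

$$\|\Phi(z^1)\wedge\dots\wedge\Phi(z^k)\|\le\varepsilon^k, \tag{8}$$

where the left side is the volume spanned by the vectors. This suffices. If $\Phi(\mathcal T)$ were not within $\varepsilon$ of a subspace of dimension less than $k$, we could choose $k$ of its vectors, each farther than $\varepsilon$ from the span of the preceding ones. That would contradict Eq. (8).

*Scales.* Put $B_q=D_0+\dots+D_q$, and let $Q$ be the first $q$ with $B_q>k/d$. Lemma 3 gives $Q\le q^*$. For $q<Q$, let $M_q$ be the largest power of two with $M_qB_q\le k/d$, and put $M_Q=1$. At level $q$, divide $\{0,\dots,k-1\}$ into $M_q$ equal consecutive blocks. These partitions are nested and become coarser as $q$ increases.

For each point $z\in\mathcal T$, fix an index $j$ such that $z$ is within $2\Lambda/k$ of $\zeta_j$. Let $\hat z_q=\zeta_{j'}$, where $j'$ is the first index of the level-$q$ block containing $j$. Put $\hat z_{-1}=z$, and note that $\hat z_Q=0$. The vectors

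$$u_q=M_q(\hat z_{q-1}-\hat z_q),\qquad 0\le q\le Q,$$

have coordinates of modulus at most $2\Lambda$. For $\lambda=(\lambda_0,\dots,\lambda_{Q-1})\in\mathbb C^Q$, define

$$z[\lambda]=\sum_{q=0}^Q\lambda_q\lambda_{q+1}\cdots\lambda_{Q-1}\,u_q,$$

where an empty product is $1$. At $\lambda^*_q=M_{q+1}/M_q\in(0,1]$, the sum telescopes to $z$. Define the vector-valued polynomial

$$\Omega(\lambda)=\Phi(z^1[\lambda])\wedge\dots\wedge\Phi(z^k[\lambda]).$$

*Vanishing.* Fix $q<Q$ and all variables except $\lambda_q$. Each point has the form $z[\lambda]=a+\lambda_qb$. The vector $a$ depends only on the level-$q$ block of the point, so it takes at most $M_q$ values. Expand

$$\Phi(a+\lambda_qb)=\sum_\alpha\lambda_q^{|\alpha|}b^\alpha\,\partial^\alpha\Phi(a).$$

For all $k$ points, the terms with $|\alpha|\le q$ lie in one subspace of dimension at most $M_qB_q\le k/d$. A nonzero term of the expanded wedge product therefore has at least $k-k/d$ factors with $|\alpha|\ge q+1$. This holds for all values of the other variables, so $\Omega$ is divisible by $\prod_q\lambda_q^{N_q}$, where $N_q=\lceil(q+1)(k-k/d)\rceil$.

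*Maximum principle.* When all $|\lambda_q|=1$, the coordinates of $z[\lambda]$ have modulus at most $2\Lambda(d+1)$. Since $\|\Phi(z)\|_2^2=\prod_i(1+\sum_a|z_{ia}|^2)$, Hadamard's inequality gives $\|\Omega(\lambda)\|\le(nd)^{Cdk}$ there.

Apply the maximum principle on the polydisc to $\Omega/\prod_q\lambda_q^{N_q}$. Summation by parts gives

$$\sum_{q<Q}(q+1)\ln\frac{M_q}{M_{q+1}}=\sum_{q<Q}\ln M_q,$$

and hence

$$\|\Omega(\lambda^*)\|^{1/k}\le(nd)^{Cd}\exp\Big[-\Big(1-\frac1d\Big)\sum_{q<Q}\ln M_q\Big]. \tag{9}$$

*Summation.* For $q\le q^*$, we have $B_q\le(d+1)D_q$. Since $k>D/(200nd)$,

$$\ln\frac k{dB_q}\ge\psi(q)-C\ln(nd).$$

For $q<Q$, the left side is at most $\ln(2M_q)$. For $Q\le q<q^*$, it is negative. Lemma 3 therefore gives $\sum_{q<Q}\ln M_q\ge\Psi-Cd\ln(nd)$. As $\Psi/d\le d\ln n$, Eq. (9) implies Eq. (8). $\square$

**Proof of Theorem 2(b):** If $D<100nd$, then $\Psi\le\frac d2\ln D=O(d\ln(nd))$. For large $C$, the hypothesis forces $\gamma\ge E_{\max}$. Only the two constant labelings can then be separated, and $2\le2^{D/4}$. We may therefore assume that $D\ge100nd$.

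*The curve of a column.* Take any column and assign its bias synapses to input $1$. In Eq. (4), write $A=\sum_iA_i(s,x_i)$ and $g=\sum_ig_i(s,x_i)$. Each $A_i$ is Lipschitz and nondecreasing in $s$, vanishes at $s=0$, and satisfies $|g_i|\le E_{\max}\partial_sA_i$ almost everywhere. Define

$$S_i(s,b)=e^{-A_i(s,b)},\qquad m_i(s)=\frac1n\sum_{b\in X}S_i(s,b),\qquad m=\prod_im_i,$$

and put $z_i(s)=S_i(s,\cdot)/m_i(s)-1\in W$. Then $z(0)=0$ and $m(0)=1$.

With primes denoting derivatives in $s$, we have $0\le S_i\le nm_i$ and $0\le-S_i'\le-nm_i'$. In the expression $z_i'=S_i'/m_i+S_i(-m_i')/m_i^2$, the two terms have opposite signs, and each has modulus at most $-nm_i'/m_i$. Thus

$$|z'|\le-n(\ln m)',\qquad\|\Phi(z(s))\|_\infty\le D. \tag{10}$$

Let $s^*$ be the largest $s\in[0,1]$ with $m(s)\ge e^{-\Psi}$. By Eq. (10), the curve has length at most $n\Psi\le\Lambda$ on $[0,s^*]$. Let $V$ be its subspace from Lemma 5.

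*Approximating the output.* Let $R_{ib}$ be the operator that averages a function over $x_i$ and then multiplies it by the indicator of $x_i=b$. It does not increase the supremum norm. The average of $\Phi(z)$ over $x_i$ is $\prod_{j\ne i}(1+z_j)$, so Eq. (4) becomes

$$v=\sum_{i,b}R_{ib}\int_0^1\Phi(z(s))\,\omega_{ib}(s)\,ds,\qquad\omega_{ib}(s)=g_i(s,b)S_i(s,b)\prod_{j\ne i}m_j(s).$$

From $|g_i|S_i\le-E_{\max}S_i'$, we obtain $\sum_{i,b}|\omega_{ib}|\le-nE_{\max}m'$. The total mass of these densities is at most $nE_{\max}$. Their mass beyond $s^*$ is at most $nE_{\max}e^{-\Psi}$.

Discard the part of the integral beyond $s^*$, and replace $\Phi(z(s))$ by its projection onto $V$ in the rest. This gives a function $\tilde v\in\sum_{i,b}R_{ib}V$. Using $\|\cdot\|_\infty\le\sqrt D\,\|\cdot\|_2$ and Eq. (10),

$$\|v-\tilde v\|_\infty\le nE_{\max}\big(\sqrt D\,\varepsilon+De^{-\Psi}\big)\le E_{\max}e^{-\Psi}(nd)^{C'd}$$

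for an absolute constant $C'$. This is less than $\gamma$ if the constant in the theorem exceeds $C'$.

*Counting.* If the column separates $\chi$ with margin $\gamma$, then $\chi$ is the strict sign pattern of $\tilde v-\vartheta$. This function lies in the span of the constants and the spaces $R_{ib}V$, whose dimension is at most $nd(k-1)+1\le D/100$. Each $V$ thus accounts for at most $(100e)^{D/100}$ labelings. There are at most $5^{D/100}$ choices of $V$, and $(500e)^{D/100}<2^{D/4}$. $\square$

**Remark 2.** This proof uses only the stated properties of $A_i$ and $g_i$. The lower bound therefore also covers a leak, decaying conductances, multiple spikes, and any number of reversal potentials bounded in modulus by $E_{\max}$.

**Remark 3.** Let $|E^\pm_{\rm rev}|=E$ and $0<\varepsilon\le\frac18$. Consider all $f:[0,1]^d\to[0,1]$ that are 1-Lipschitz in the maximum norm. The infimum of those $E$ for which each such $f$ is uniformly within $\varepsilon$ of the output of some column satisfies

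$$\ln E=\frac{d^2}2\ln\frac1\varepsilon+O\Big(d^2+d^{3/2}\ln\frac1\varepsilon\Big).$$

For the upper bound, quantize each input to $\lceil1/\varepsilon\rceil$ levels and apply Theorem 2(a) with $\gamma=1$. For the lower bound, assign the values $\frac12\pm2\varepsilon$ arbitrarily on a grid of spacing $4\varepsilon$. Every such assignment extends to an admissible $f$, so Theorem 2(b) applies with $\gamma=\varepsilon$.
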